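\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{Tr}
\newcommand{\rankpsd}{\rank_{\mathrm{psd}}}

\theoremstyle{plain}
\newtheorem{fact}{Fact}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}

\title{Reaching beyond the regular rank with the bound $B_5$\\ on the positive semidefinite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Wei and de Wolf studied several lower bounds on the positive semidefinite (PSD-) rank of a stochastic $n\times m$ matrix. Riazanov and Vyalyi proved that two of them, $B_2$ and $B_4$, never exceed the regular rank $r$. For the strengthening $B_5$ of $B_4$ they obtained only $B_5\le r^2(\ln m+1)$. We show that this estimate cannot be made linear: there are matrices of size polynomial in $r$ with $B_5\ge r^{1+c}$, where $c>0$ is a small absolute constant. When $r$ is at least a constant fraction of $n$, we find the exact asymptotics: the supremum of $B_5$ over matrices with $n$ rows and rank at most $r$ is $(1-o(1))\sqrt{nr}$. Slack matrices of polytopes reach the same values. The construction is explicit and combines generalized quadrangles with linear dependencies whose coefficients are large but rarely present.
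\end{abstract}

\section{Introduction}

A polytope with many facets may still be the projection of an affine slice of a small cone of positive semidefinite matrices. Optimization over it is then a small semidefinite program. The least matrix size for which this is possible is the \emph{PSD-extension complexity} of the polytope. Extending a theorem of Yannakakis~\cite{Yan}, the papers~\cite{FMP,GPT} identified it with the PSD-rank of the slack matrix. The regular rank of the same matrix is the dimension plus one. A lower bound on the PSD-rank is therefore useful for polytopes mainly when it can exceed the regular rank.

Such bounds have been obtained from quantifier elimination~\cite{GPT}, from counting~\cite{BDP} and from the sum-of-squares hierarchy~\cite{LRS}. Simpler arguments tend to stop at the rank. Lee and Theis~\cite{LT} proved that this happens to every bound which uses only the zero pattern of the matrix. Partly for this reason, Lee, Wei and de Wolf~\cite{LWW} considered four explicit functions of the entries: the mutual information bound $B_2$ and three new bounds $B_3$, $B_4$, $B_5$. The last one combines the ideas behind $B_3$ and $B_4$, and is never smaller than $B_4$.

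Riazanov and Vyalyi~\cite{RV} called these quantities \emph{bounding functionals} and limited their power. For an $n\times m$ matrix of rank $r$ they proved
\[
B_2\le r,\qquad B_3\le r^2(\ln m+1)^2,\qquad B_4\le r,\qquad B_5\le r^2(\ln m+1).
\]
Their main tool eliminates rows one at a time until at most $r$ remain. The identity matrix shows that the estimates for $B_2$ and $B_4$ are tight. The estimate for $B_5$ leaves open whether $B_5$ also stops at the rank. We know of no earlier example with $B_5>r$.

\subsection*{Contribution}

Write $B_5(n,r)$ for the supremum of $B_5$ over stochastic matrices with $n$ rows, any number of columns, and rank at most $r$. A short argument gives $B_5(n,r)\le\sqrt{nr}$. Our main result, Theorem~\ref{main}, is a construction which nearly meets this estimate. For every $\e\in(0,1/2]$ there is $\delta>0$ such that, for all large $n$,
\[
B_5(n,r)\ \ge\ (1-\e)\Bigl(\frac rn\Bigr)^{\e}\sqrt{nr}\qquad\text{whenever } n^{1-\delta}\le r\le n .
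\]
In particular, $B_5(n,r)=(1-o(1))\sqrt{nr}$ when $r/n$ is bounded away from zero. Also, $B_5$ can be as large as $r^{1+c}$ on matrices of polynomial size. So the estimate of~\cite{RV} cannot be improved to $r$ times any power of $\log(nm)$, and no row elimination procedure can reach $r$ rows without sometimes decreasing $B_5$. Slack matrices attain these values too, so $B_5$ can certify a PSD-extension complexity superlinear in the dimension.

These are statements about the functional. The PSD-rank itself is known to exceed the rank by much more~\cite{GPT,LRS}. Our constant $c$ is very small, and we do not determine the best exponent in terms of $r$ alone.

We describe our matrices through the linear dependencies among their rows. This is Gale duality, which Padrol~\cite{Pad} used to study the linear extension complexity of polytopes with few facets. We also need graphs in which one negative eigenvalue carries almost all of the squared spectrum. Elphick and Linz~\cite{EL} observed that certain generalized quadrangles provide them. The final amplification is the standard tensor power trick. The new ingredients are the reduction in Lemma~\ref{dup} and the construction in Lemma~\ref{pos}.

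\subsection*{Outline of the paper}

Sect.~\ref{prel} fixes the notation and recalls the quadrangles. Sect.~\ref{func} presents $B_5$, its elementary properties and the upper bound. Sect.~\ref{lower} contains the construction and its consequences.

\section{Preliminaries}\label{prel}

\subsection{PSD-rank and slack matrices}

The \emph{PSD-rank} $\rankpsd M$ of a nonnegative matrix $M$ is the least $k$ such that $M(i,j)=\trace(X_iY_j)$ for some Hermitian positive semidefinite $k\times k$ matrices $X_i,Y_j$. A nonnegative matrix is \emph{stochastic} if each column sums to $1$. The $j$-th column of $M$ is denoted by $M_j$.

A \emph{slack matrix} of a polytope has one row for each facet inequality and one column for each vertex, and records the slack of the inequality at the vertex. The inequalities may be scaled by any positive factors. This is the transpose of the convention in~\cite{RV}, which does not affect the PSD-rank.

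\subsection{Fidelity}

For a nonnegative vector $v$, let $\sqrt v$ be its entrywise square root. The \emph{fidelity} of two distributions is $F(v,v')=\langle\sqrt v,\sqrt{v'}\rangle$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Given a stochastic matrix $M$ and a distribution $q$ on its columns, put
\[
\sigma_q=\sum_j q_j\sqrt{M_j}\,\sqrt{M_j}^{\,T}.
\]
The diagonal of $\sigma_q$ is the vector $Mq$, and $\|\sigma_q\|^2=\sum_{j,k}q_jq_kF(M_j,M_k)^2$.

\subsection{Generalized quadrangles}

We use the following properties of the classical generalized quadrangle of order $(p,p^2)$; see~\cite{PT}, \cite[Proposition~2.2.18]{BVM}, or the proof of~\cite[Theorem~4]{EL}.

\begin{fact}\label{GQ}
For every prime $p$ there is a system of lines on $(p+1)(p^3+1)$ points such that every line has $p+1$ points, every point lies on $p^2+1$ lines, and two distinct points lie on at most one line. The graph joining distinct collinear points has the eigenvalue $-(p^2+1)$ with multiplicity $p(p^2-p+1)$.
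\end{fact}

\section{The bounding functional $B_5$}\label{func}

\subsection{Known bounds}

In the notation above, the definitions from~\cite{LWW} for a stochastic matrix $M\in\RR^{n\times m}$ read
\begin{equation}\label{def}
B_4(M)=\sum_{i=1}^n\max_j M(i,j),\qquad
B_5(M)=\sum_{i=1}^n\max_q\frac{\sigma_q(i,i)}{\|\sigma_q\|}.
\end{equation}
The distribution $q$ is chosen separately for each row.

\begin{fact}[\cite{LWW}]
$B_4(M)\le B_5(M)\le\rankpsd M$.
\end{fact}

\begin{fact}[\cite{RV}]\label{FRV}
If $\rank M=r$, then $B_4(M)\le r$ and $B_5(M)\le r^2(\ln m+1)$.
\end{fact}

\subsection{Operations on matrices}

Adding zero rows does not change $B_5$. We need three more properties.

\begin{lem}\label{ops}
For stochastic matrices $M,M',\Lambda,\Gamma$ of compatible sizes,
\[
B_5(M\otimes M')\ge B_5(M)B_5(M'),\quad B_5(M\oplus M')\ge B_5(M)+B_5(M'),\quad B_5(\Lambda M\Gamma)\le B_5(M).
\]
\end{lem}
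\begin{proof}
The first inequality follows from $\sigma_{q\otimes q'}=\sigma_q\otimes\sigma_{q'}$. For the second, use distributions supported on one summand.

The third uses the Cauchy--Schwarz inequality
\[
\sum_k\lambda_k\sqrt{x_ky_k}\le\Bigl(\sum_k\lambda_kx_k\Bigr)^{1/2}\Bigl(\sum_k\lambda_ky_k\Bigr)^{1/2}
\]
twice. With $\lambda$ a column of $\Gamma$, it shows that the matrix $\sigma_q$ of $M\Gamma$ dominates the matrix $\sigma_{\Gamma q}$ of $M$ entrywise. Their diagonals coincide, so $B_5(M\Gamma)\le B_5(M)$. With $\lambda$ a row of $\Lambda$, summation over the rows gives $F(\Lambda v,\Lambda v')\ge F(v,v')$. Hence the $i$-th term of $B_5(\Lambda M)$ is at most $\sum_k\Lambda(i,k)\tau_k$, where $\tau_k$ is the $k$-th term of $B_5(M)$. Summing over $i$ gives $B_5(\Lambda M)\le B_5(M)$.
\end{proof}

\begin{lem}\label{slack}
Let $M$ be a stochastic matrix with $n$ rows and rank $r\ge2$. Then some polytope of dimension $r-1$ with at most $n$ facets has a stochastic slack matrix $S$ with $B_5(S)\ge B_5(M)$.
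\end{lem}
\begin{proof}
Let $V$ be the column space of $M$, and let $P$ be the set of probability vectors in $V$. It is a polytope of dimension $r-1$. Choose a set $K$ of coordinates such that the inequalities $x_k\ge0$, $k\in K$, define each facet exactly once. By Farkas' lemma, $x_i=\sum_{k\in K}\lambda_{ik}x_k$ on $V$ with $\lambda_{ik}\ge0$. For $i\in K$ we take the trivial representation, so that $\lambda_k=\sum_i\lambda_{ik}$ is positive.

Put $\Lambda(i,k)=\lambda_{ik}/\lambda_k$, and $S(k,v)=\lambda_kv_k$ for each vertex $v$. Both matrices are stochastic, $S$ is a slack matrix of $P$, and the columns of $\Lambda S$ are the vertices. The columns of $M$ lie in $P$, so $M=\Lambda S\Gamma$ for a stochastic $\Gamma$. Now apply Lemma~\ref{ops}.
\end{proof}

\subsection{Upper bound on $B_5$}

\begin{thm}\label{upper}
Let $M$ be a stochastic matrix with $n$ rows and rank $r$. Then $B_5(M)\le\min\{\sqrt{nr},\,r^2\}$.
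\end{thm}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the column space of $M$. Since $Mq$ is the diagonal of $\sigma_q$,
\[
\sigma_q(i,i)=\langle\Pi e_i,Mq\rangle\le\sqrt{\Pi(i,i)}\,\|Mq\|\le\sqrt{\Pi(i,i)}\,\|\sigma_q\|.
\]
Thus $B_5(M)\le\sum_i\sqrt{\Pi(i,i)}\le\sqrt{n\trace\Pi}=\sqrt{nr}$.

Next let $z_i=\max_j\sqrt{M(i,j)}$. Then $\|z\|^2=B_4(M)$ and $\langle z,\sqrt{M_j}\rangle\ge1$ for all $j$. Hence $\|\sigma_q\|\ge z^T\sigma_qz/\|z\|^2\ge1/B_4(M)$, and $B_5(M)\le B_4(M)^2\le r^2$ by Fact~\ref{FRV}.
\end{proof}

The second estimate shows that $\sqrt{nr}$ can be approached only if $n$ is at most polynomial in $r$.

\section{Lower bounds on the bounding functional}\label{lower}

\begin{thm}\label{main}
For every $\e\in(0,1/2]$ there are $\delta\in(0,1)$, $C$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $r\in[n^{1-\delta},n]$ there is a stochastic matrix $M$ with $n$ rows, at most $n^C$ columns and rank at most $r$ such that
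\[
B_5(M)\ge(1-\e)\Bigl(\frac rn\Bigr)^{\e}\sqrt{nr}.
\]
\end{thm}

Most of the work concerns the case $r=n-d$ with $n$ much larger than $d$. Here $\sqrt{nr}$ is close to $n-d/2$. So we have to impose $d$ linear conditions on the columns in such a way that each of them reduces $B_5$ by only about one half.

\subsection{Row duplication transformation}

A \emph{scheme} of sign $\eta\in\{+1,-1\}$ and dimension $d\ge1$ consists of
\begin{itemize}
\item a finite set $T$ of \emph{types} with positive rational weights $\mu(t)$;
\item vectors $g_t$, $t\in T$, which span a real vector space of dimension $d$;
\item for each $t\in T$, a random vector $c_t\in\RR_+^T$ with finitely many values, all of which satisfy
\begin{equation}\label{rep}
\sum_{u\in T}c_t(u)\,g_u=\eta\,g_t .
\end{equation}
\end{itemize}
Put $a(t,u)=\EE\,c_t(u)$ and $b(t,u)=\EE\sqrt{c_t(u)}$. The two \emph{costs} of the scheme are
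\[
\alpha=\frac1d\sum_{t,u}\frac{\mu(t)}{\mu(u)}\,a(t,u)^2,\qquad
\beta=\frac1d\sum_{t,u}\frac{\mu(t)}{\mu(u)}\,b(t,u)^2 .
\]
We turn a negative scheme into a matrix by making many rows of each type.

\begin{lem}\label{dup}
Fix a scheme of sign $-1$, dimension $d$ and costs $\alpha,\beta$. For infinitely many $n$ there is a stochastic matrix $M$ with $n$ rows such that
\[
\rank M\le n-d,\qquad B_5(M)\ge n-\Bigl(\frac\alpha2+\beta\Bigr)d-O(1/n).
\]
The implied constant depends only on the scheme.
\end{lem}
\begin{proof}
Take a large integer $N$ such that all the numbers $N\mu(t)$ are integers. Create $N\mu(t)$ rows of type $t$, so $n=N\sum_t\mu(t)$. Write $t(x)$ for the type of the row $x$. The space
\[
V=\Bigl\{v\in\RR^n:\ \sum_xv_x\,g_{t(x)}=0\Bigr\}
\]
has dimension $n-d$.

Fix a row $x$ of type $t$, and draw $c_t$. Independently, for every $u\in T$, draw a uniformly random row $y_u\ne x$ of type $u$. There are $n_u$ choices for $y_u$, where $n_t=N\mu(t)-1$ and $n_u=N\mu(u)$ for $u\neq t$. By~\eqref{rep}, the nonnegative random vector
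\[
v^x=e_x+\sum_{u\in T}c_t(u)\,e_{y_u}
\]
always lies in $V$. As the columns of $M$ take all values of all the vectors $v^x$, each divided by the sum of its entries. Then $\rank M\le n-d$.

For the row $x$, choose $q$ as follows. The column obtained from a value $v$ of $v^x$ gets weight proportional to $\Pr[v^x=v]\sum_yv_y$, and the other columns get weight zero. Then $\sigma_q$ is a positive multiple of $\sigma=\EE\sqrt{v^x}\sqrt{v^x}^{\,T}$, so the $x$-th term in~\eqref{def} is at least $\sigma(x,x)/\|\sigma\|$. For a row $y\ne x$ of type $u$,
\[
\sigma(x,x)=1,\qquad\sigma(y,y)=\frac{a(t,u)}{n_u},\qquad\sigma(x,y)=\sigma(y,x)=\frac{b(t,u)}{n_u}.
\]
If $x,y,z$ are distinct, then $\sigma(y,z)$ is zero when $y$ and $z$ have the same type, and is $O(N^{-2})$ otherwise. There are $O(N^2)$ such entries. Therefore
\[
\|\sigma\|^2=1+\sum_u\frac{a(t,u)^2+2b(t,u)^2}{N\mu(u)}+O(N^{-2}).
\]
Since $(1+\theta)^{-1/2}\ge1-\theta/2$ for $\theta\ge0$, summation over all rows gives
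\[
B_5(M)\ge n-\frac12\sum_{t,u}N\mu(t)\,\frac{a(t,u)^2+2b(t,u)^2}{N\mu(u)}-O(1/N)
=n-\Bigl(\frac\alpha2+\beta\Bigr)d-O(1/n).\qedhere
\]
\end{proof}

We thus want a negative scheme with $\alpha$ close to $1$ and $\beta$ close to $0$. The next lemma allows us to obtain the negative sign and the small $\beta$ separately.

\begin{lem}\label{prod}
If there are schemes with signs and costs $(\eta,\alpha,\beta)$ and $(\eta',\alpha',\beta')$, then there is one with sign and costs $(\eta\eta',\alpha\alpha',\beta\beta')$.
\end{lem}
\begin{proof}
Take the types $(t,t')\in T\times T'$, the weights $\mu(t)\mu'(t')$ and the vectors $g_t\otimes g'_{t'}$, which span a space of dimension $dd'$. Let $c_{(t,t')}=c_t\otimes c'_{t'}$ with independent factors. Then~\eqref{rep} holds with the sign $\eta\eta'$. By independence, the two matrices of expectations are $a\otimes a'$ and $b\otimes b'$, so the costs multiply.
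\end{proof}

\subsection{A negative scheme}

The obvious negative scheme has two vectors $g$ and $-g$. Its cost $\alpha=2$ is just too large to get beyond the rank through Lemma~\ref{dup}. Quadrangles do better.

\begin{lem}\label{neg}
For every prime $p$ there is a scheme of sign $-1$ with $\alpha=\beta=\dfrac{(p+1)^2}{p^2+1}$.
\end{lem}
\begin{proof}
The types are the points in Fact~\ref{GQ}, all of weight $1$. Let $Q$ be the incidence matrix, with rows indexed by lines, and let $A$ be the adjacency matrix of the collinearity graph. Then $Q^TQ=A+(p^2+1)I$, so $\ker Q$ has dimension $d=p(p^2-p+1)$. Let $g_t$ be the orthogonal projection of $e_t$ onto $\ker Q$. The indicator of a line $\ell$ is orthogonal to $\ker Q$, and hence $\sum_{u\in\ell}g_u=0$.

Choose a uniformly random line $\ell$ through $t$, and let $c_t$ be the indicator of $\ell\setminus\{t\}$. Then~\eqref{rep} holds with $\eta=-1$. Both $a(t,u)$ and $b(t,u)$ equal $1/(p^2+1)$ for the $p(p^2+1)$ neighbours $u$ of $t$, and vanish otherwise. So
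\[
\alpha=\beta=\frac{(p+1)(p^3+1)\cdot p(p^2+1)}{p(p^2-p+1)\cdot(p^2+1)^2}=\frac{(p+1)^2}{p^2+1}.\qedhere
\]
\end{proof}

\subsection{A positive scheme}

Suppose that a coefficient $1$ is replaced by a coefficient $H$ which is present with probability $1/H$. Its mean stays the same, while its mean square root drops by the factor $\sqrt H$. However, \eqref{rep} must hold for every outcome, and not only on average. We will absorb the error with random $0/1$ matrices, each of which is close to uniformly distributed. These matrices become types too, and need representations of their own.

\begin{lem}\label{pos}
For every integer $H\ge2$ there is a scheme of sign $+1$ with $\alpha\le1+52/H$ and $\beta\le52/H$.
\end{lem}
\begin{proof}
Put $h=H^2$ and $s=h^2$, and let $L\ge s$ be an integer which is large in terms of $H$. Write $[k]=\{1,\dots,k\}$. For a random element $X$ of a finite set $\Omega$, put $\kappa(X)=|\Omega|\sum_\omega\Pr[X=\omega]^2$.

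\medskip\noindent\emph{Types.}
The vector space is $\RR^{s\times L}$ modulo the multiples of the all-ones matrix $\one$, so $d=sL-1$. We call the elements of $[2L]$ \emph{symbols} and add them modulo $2L$. The symbols in $[L]$ are \emph{live}. There are two kinds of types.
\begin{itemize}
\item A \emph{sparse} type is a word $J\in[2L]^s$. Its weight is $(2L)^{-s}$. Its vector is the class of the matrix $G(J)\in\{0,1\}^{s\times L}$ whose entry $(k,j)$ is $1$ exactly when $J_k=j$. In particular, the $k$-th row is zero if $J_k$ is not live.
\item A \emph{dense} type is a matrix $W\in\{0,1\}^{s\times L}$. Its weight is $\gamma2^{-sL}$, where $\gamma=H/(hL)$. Its vector is the class of $W$.
\end{itemize}
The vectors clearly span the space. We specify $c_t$ by writing $g_t$ as a random sum. If a type occurs several times in the sum, its coefficients are added.

\medskip\noindent\emph{Representation of a sparse type $J$.}
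For each $k\in[s]$ draw a uniform symbol $Z_k$ and a bit $\xi_k$ with $\Pr[\xi_k=1]=1/H$, all independently. Define the words $J^1,\dots,J^s$ by
\[
J^i_k=\begin{cases}J_k&\text{if $i=k$, $\xi_k=1$ and $J_k$ is live,}\\ Z_k+i&\text{otherwise,}\end{cases}
\]
and consider the error matrix
\[
R=G(J)-H\sum_{i=1}^sG(J^i).
\]
For a fixed $k$ the symbols $Z_k+1,\dots,Z_k+s$ are distinct, and at most one of them is replaced. Hence the entries of $\sum_iG(J^i)$ are at most $2$, and the entries of $R$ are integers in $[-2H,1]$.

Now choose $W^1,\dots,W^{4H}\in\{0,1\}^{s\times L}$. Given $R$, independently for each cell $z$, pick a uniformly random subset of $[4H]$ of size $2H+R_z$. Put $W^l_z=1$ exactly for $l$ in this subset. Then
\[
G(J)=H\sum_{i=1}^sG(J^i)+\sum_{l=1}^{4H}W^l-2H\cdot\one .
\]
This is~\eqref{rep}, with the coefficient $H$ on each $J^i$ and the coefficient $1$ on each $W^l$.

\medskip\noindent\emph{Representation of a dense type $W$.}
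For each $k\in[s]$ make a list which contains, for every $j\in[L]$, the symbol $j$ exactly $h+W(k,j)$ times and the symbol $L+j$ exactly $h+1-W(k,j)$ times. Every list has length $D=(2h+1)L$. Order the lists independently and uniformly at random, and let $K^i$ be the word formed by their $i$-th elements. Then
\[
W=\sum_{i=1}^DG(K^i)-h\cdot\one ,
\]
which is~\eqref{rep} with the coefficient $1$ on each $K^i$.

\medskip
It remains to estimate the costs. Dense types are not used to represent dense types. So $d\alpha=\Sigma_1+\Sigma_2+\Sigma_3$, where the three sums run over the pairs $(t,u)$ of the kinds (sparse, sparse), (sparse, dense) and (dense, sparse).

\medskip\noindent\emph{The sum $\Sigma_1$.}
For words $J,J'$ let $\varphi_i=0$ if $J_i$ is not live. If $J_i$ is live, let $\varphi_i=2L-1$ when $J'_i=J_i$, and $\varphi_i=-1$ otherwise. The coordinates of $J^i$ are independent, and all but the $i$-th are uniform. This gives $\Pr[J^i=J']=(2L)^{-s}(1+\varphi_i/H)$, and thus
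\[
a(J,J')=(2L)^{-s}\Bigl(Hs+\sum_{i=1}^s\varphi_i\Bigr).
\]
For independent uniform $J$ and $J'$, the variables $\varphi_i$ are independent, with mean $0$ and variance $(2L-1)/2$. Therefore
\begin{equation}\label{S1}
\Sigma_1=\sum_{J,J'}a(J,J')^2=H^2s^2+s\Bigl(L-\frac12\Bigr).
\end{equation}

\medskip\noindent\emph{The sum $\Sigma_2$.}
Fix $J$. The matrices $W^l$ are identically distributed, so $a(J,W)=4H\,\Pr[W^1=W]$. Given $R$, the entries of $W^1$ are independent bits with means $\frac12+\frac{R_z}{4H}$. Let $R'$ be an independent copy of $R$, built from the same $J$ and from fresh $Z',\xi'$. Computing the probability that two independent copies of $W^1$ coincide, we get
\begin{equation}\label{second}
\kappa(W^1)=\EE\prod_z\Bigl(1+\frac{R_zR'_z}{4H^2}\Bigr).
\end{equation}
(This is the usual second moment formula for a mixture, cf.~\cite{IS}.)

Let $\mathcal E$ be the event that for every $k$ the three sets $\{J_k\}$, $Z_k+[s]$ and $Z'_k+[s]$ are pairwise disjoint. By the union bound, it fails with probability at most $s(s+s+2s)/(2L)=2s^2/L$. On $\mathcal E$, both $R$ and $R'$ can be nonzero only in the cells $(k,J_k)$ with $J_k$ live. There the product in~\eqref{second} equals
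\[
\prod_{k:\ J_k\text{ live}}\Bigl(1+\frac{(1-H\xi_k)(1-H\xi'_k)}{4H^2}\Bigr).
\]
The bits $\xi_k,\xi'_k$ are independent of each other and of $\mathcal E$, and $\EE(1-H\xi_k)=0$. So the conditional expectation of the product given $\mathcal E$ is exactly $1$.

For every outcome, $R$ has at most $s(s+1)$ nonzero entries and each factor in~\eqref{second} lies in $[0,2]$. It follows that $\kappa(W^1)\le1+2^{s(s+1)}\cdot2s^2/L\le2$ for large $L$, uniformly in $J$. The weights of the sparse types sum to $1$, so
\begin{equation}\label{S2}
\Sigma_2\le\frac{2(4H)^2}{\gamma}=32HhL .
\end{equation}

\medskip\noindent\emph{The sum $\Sigma_3$.}
Fix $W$. We have $a(W,J)=D\,\Pr[K^1=J]$. The coordinates of $K^1$ are independent. In each of them, $L$ symbols have probability $h/D$ and the other $L$ have probability $(h+1)/D$. Since $s=h^2$,
\[
\kappa(K^1)=\Bigl(1+\frac1{(2h+1)^2}\Bigr)^{s}\le e^{1/4}<2 .
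\]
The weights of the dense types sum to $\gamma$, and $D\le3hL$. Hence
\begin{equation}\label{S3}
\Sigma_3\le2\gamma D^2\le18HhL .
\end{equation}

\medskip\noindent\emph{The costs.}
All coefficients are nonnegative integers, so $b(t,u)\le a(t,u)$. If both types are sparse, the coefficient is a multiple of $H$, so $b(t,u)\le a(t,u)/\sqrt H$. Consequently
\[
\alpha=\frac{\Sigma_1+\Sigma_2+\Sigma_3}{d},\qquad\beta\le\frac{\Sigma_1/H+\Sigma_2+\Sigma_3}{d}.
\]
Let $L\to\infty$ with $H$ fixed, and recall that $d=h^2L-1$. By~\eqref{S1}, $\Sigma_1/d\to1$. By~\eqref{S2} and~\eqref{S3}, $(\Sigma_2+\Sigma_3)/d\le50H/h+o(1)=50/H+o(1)$. Both claimed bounds hold for large $L$.
\end{proof}

\subsection{Lower bound on $B_5$}

\begin{lem}\label{base}
For every $\e>0$ there is an integer $d\ge1$ such that, for infinitely many $n$, some stochastic matrix $M$ with $n$ rows satisfies
\[
\rank M\le n-d,\qquad B_5(M)\ge n-\Bigl(\frac12+\e\Bigr)d .
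\]
\end{lem}
\begin{proof}
Apply Lemma~\ref{prod} to the schemes of Lemmas~\ref{neg} and~\ref{pos}. We obtain a negative scheme with
\[
\frac\alpha2+\beta\le\frac{(p+1)^2}{p^2+1}\Bigl(\frac12+\frac{78}H\Bigr).
\]
For large $p$ and $H$ this is less than $\frac12+\e$. Now use Lemma~\ref{dup}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take a matrix $M_0$ from Lemma~\ref{base} whose number of rows $\nu$ is so large that $\rho=1-d/\nu\ge1-\e/2$. Bernoulli's inequality gives $\rho^{1/2+\e}\le1-(\frac12+\e)d/\nu$, and therefore
\[
\rank M_0\le\rho\nu,\qquad B_5(M_0)\ge\rho^{1/2+\e}\nu .
\]
Put $\delta=\ln(1/\rho)/(2\ln\nu)$, which lies in $(0,1)$. Given $n^{1-\delta}\le r\le n$, let $k\ge0$ be the least integer with $\rho^k\le r/n$. Then $\rho^k\ge\rho r/n$ and $k\le1+\delta\ln n/\ln(1/\rho)$. In particular, $\nu^k\le\nu\sqrt n$.

Form the direct sum of $\lfloor n/\nu^k\rfloor$ copies of $M_0^{\otimes k}$. For large $n$ its number of rows $n'$ satisfies $(1-\e/2)n\le n'\le n$. Add $n-n'$ zero rows and call the result $M$. Then $\rank M\le\rho^kn'\le r$. Since $k=O(\log n)$, the number of columns is polynomial in $n$. Finally, by Lemma~\ref{ops},
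\[
B_5(M)\ge\rho^{k(1/2+\e)}n'\ge\Bigl(1-\frac\e2\Bigr)^2\Bigl(\frac rn\Bigr)^{1/2+\e}n\ge(1-\e)\Bigl(\frac rn\Bigr)^{\e}\sqrt{nr}.\qedhere
\]
\end{proof}

\begin{cor}\label{sharp}
Fix $\theta\in(0,1]$. As $n\to\infty$, uniformly over the integers $r\in[\theta n,n]$,
\[
B_5(n,r)=(1-o(1))\sqrt{nr}.
\]
The same holds for the supremum of $B_5$ over stochastic slack matrices of polytopes with at most $n$ facets and dimension less than $r$.
\end{cor}
\begin{proof}
The upper bound is Theorem~\ref{upper}. For each $\e\in(0,1/2]$ and all large $n$ we have $\theta n\ge n^{1-\delta}$, so Theorem~\ref{main} gives $B_5(n,r)\ge(1-\e)\theta^\e\sqrt{nr}$. Let $\e\to0$. Lemma~\ref{slack} transfers the lower bound to slack matrices; it applies because $B_5>1$ forces rank at least $2$.
\end{proof}

\begin{cor}\label{super}
There is an absolute constant $c>0$ such that for every large $r$ some stochastic matrix $M$, with polynomially many rows and columns in $r$, satisfies
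\[
\rank M\le r,\qquad B_5(M)\ge r^{1+c}.
\]
Also, some polytope of dimension less than $r$ with at most $r^2$ facets has a stochastic slack matrix $S$ with $B_5(S)\ge r^{1+c}$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{main} with $\e=1/4$ and $n=\lfloor r^{1+\delta}\rfloor$. This is allowed since $n^{1-\delta}\le r\le n$. We get $B_5(M)\ge\frac34r(n/r)^{1/4}\ge r^{1+\delta/5}$ for large $r$. The second claim follows from Lemma~\ref{slack}.
\end{proof}

\end{document}
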